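# LANDSCAPE-EQUIVALENT QUBO ENCODINGS FOR MULTI-STATE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Problems with $k$-state variables are routinely rewritten as quadratic unconstrained binary optimization (QUBO). The standard encodings keep the global minima but change the local ones, whereas a recent continuous relaxation keeps both. We ask whether a QUBO can also keep both, and how many bits this requires. We show that every pairwise $k$-state energy has a QUBO encoding with $k^2+2k$ bits per variable whose local minima are exactly the encoded one-flip local minima, with the same values. At least $(1-o(1))\binom k2$ bits per variable are necessary. The answer changes for encodings of the customary form, which substitute affine functions of bits for state indicators and add a penalty. If $W$ bounds the ratio of the largest one-flip change to the improvement margin, these encodings need $\Omega(kW^2)$ bits per variable for every $k\ge3$, whatever the degree of the penalty. We construct one with $O(kW^2+k^2\log W)$ bits. The customary form therefore has a cost exponential in the bit length of the weights, and one additional bilinear term removes this dependence.

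## 1 INTRODUCTION

**Discrete optimization.** Coloring, max-$k$-cut, and multi-label inference minimize sums of pairwise costs over variables with $k$ states. Local methods seek an assignment that no reassignment of one variable improves. Annealers and Ising machines accept only quadratic functions of bits, so they require an encoding, and their output is often finished by single-bit descent. The local minima of the encoding then determine which assignments can be returned.

**Binary encodings.** The one-hot encoding uses $k$ bits per variable (Lucas, 2014), and the domain-wall encoding uses $k-1$ (Chancellor, 2019). Berwald et al. (2023) show by counting degrees of freedom that the latter is optimal for representing general interactions. Bordelon (2026) gives a smaller code for angular costs. Zaborniak & Stege (2023) study the local minima of the two standard encodings. A large one-hot penalty makes every assignment locally minimal, and no domain-wall penalty strength excludes invalid local minima in general.

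Higher-degree encodings can follow the original neighborhood. Kaznatcheev & van Marle (2024) join one-hot states through two-hot intermediate states, and Podobrii et al. (2025) introduce a bit for each permitted move. In degree two, the PLS-completeness of max-cut yields polynomial-size reductions whose local optima decode to local optima (Schäffer & Yannakakis, 1991). That notion of reduction requires neither a bijection nor equal values, and it allows a superlinear number of bits.

**Continuous relaxations.** Banerjee et al. (2026) construct a relaxation of Ising models whose local minima are exactly the one-flip local minima, a property called *landscape equivalence*. LEMON (Anonymous, 2026) extends it to $k$ states on a product of simplices. That paper motivates the simplex by noting that QUBO encodings can change local optimality, and it illustrates this with a one-hot experiment. It leaves a question unasked. Is the loss of landscape equivalence inherent in QUBO, and if not, what does it cost to avoid?

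**Our approach.** A bit can perform a whole reassignment if it shifts the state indicator by $e_b-e_a$. The difficulty is to reset this bit afterwards without climbing in energy. We solve this by temporarily copying the assignment and using the copy to cancel the field on the variable being updated. When such cancellation is unavailable, we drive one variable around a triangle of states and show that the cycle can close only through many very small steps.

**Contributions.** We prove the following results.

- Every pairwise energy has a landscape-equivalent QUBO encoding with $k^2+2k$ bits per variable, independently of its weights and interaction graph (Section 4 and Appendix A).
- Asymptotically $\binom k2$ bits per variable are necessary, even if the codes and coefficients are tailored to the instance (Section 4 and Appendix A).
- Substitution encodings, which include one-hot and domain-wall, need $\Omega(kW^2)$ bits per variable for energies of range $W$ (Section 5 and Appendix B).
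- A substitution encoding with a separable quadratic penalty attains this bound whenever $k\le W^2/\log W$ (Section 5 and Appendix C).

## 2 MULTI-STATE OPTIMIZATION

**Pairwise energies.** We consider energies on $[k]^n$ of the form
$$\mathcal E(s)=\sum_i\psi_i(s_i)+\sum_{i<j}\psi_{ij}(s_i,s_j).$$
Write $\Delta_i^b(s)$ for the change in energy when $s_i$ is replaced by $b\ne s_i$. The set $\operatorname{loc}(\mathcal E)$ of *one-flip local minima* consists of the assignments at which all these changes are nonnegative.

**Margin and range.** We use the threshold of Anonymous (2026),
$$\Gamma(\mathcal E)=\min_{s\notin\operatorname{loc}(\mathcal E)}\ \max_{i,b}\,\bigl(-\Delta_i^b(s)\bigr),$$
with $\min\emptyset=\infty$. For an integer $W\ge1$, let $\mathcal P(W)$ be the class of pairwise energies with $\Gamma(\mathcal E)\ge1$ and $|\Delta_i^b(s)|\le W$ for all $i,b,s$. It contains every integer energy whose one-flip changes are at most $W$ in magnitude.

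**Continuous extension.** For $p_1,\dots,p_n\in\mathbb R^k$, define
$$\mathcal E_{\mathbb Q}(p)=\sum_i\psi_i^\top p_i+\sum_{i<j}p_i^\top\psi_{ij}\,p_j .$$
This agrees with $\mathcal E(s)$ at $v_s=(e_{s_1},\dots,e_{s_n})$. It is affine in each $p_i$, and we call its gradient in $p_i$ the *field* on variable $i$.

## 3 BINARY ENCODING

For a function $F$ of bits, $\operatorname{loc}(F)$ denotes the strings at which no single bit flip lowers $F$. We write $|z|$ for the number of ones in a string $z$.

**Definition 3.1 (Encoding).** An *encoding* of $\mathcal E$ consists of injective codes $c_i:[k]\to\{0,1\}^{d_i}$ and a function $F$ on $\sum_i d_i$ bits such that $F(c(s))=\mathcal E(s)$, where $c(s)=(c_1(s_1),\dots,c_n(s_n))$. It is a *QUBO encoding* if $F$ has degree at most two. It is *landscape equivalent* if
$$\operatorname{loc}(F)=\{c(s):s\in\operatorname{loc}(\mathcal E)\}.$$

Auxiliary bits are counted as part of the codes. Since a global minimum is a local one, landscape equivalence also preserves global minimizers.

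**Definition 3.2 (Substitution).** A *substitution* with $d$ bits per variable consists of an affine map $p:\{0,1\}^d\to\mathbb R^k$ and an arbitrary penalty $\pi:\{0,1\}^{nd}\to\mathbb R$. It assigns to each energy the function
$$F_{\mathcal E}(z)=\mathcal E_{\mathbb Q}\bigl(p(z_1),\dots,p(z_n)\bigr)+\pi(z).\tag{1}$$
Both $p$ and $\pi$ may depend on $n$, $k$, and $W$, but not otherwise on $\mathcal E$.

One-hot takes $p(z)=z$, and domain-wall takes differences of consecutive bits. Formula (1) is also the binary counterpart of the LEMON Hamiltonian, with $\pi$ in place of the attractor.

**Higher degree.** In degree four, the two-hot idea of Kaznatcheev & van Marle (2024) gives landscape equivalence with $k$ bits. Use the quadratic map $p(z_i)=(3-|z_i|)z_i/2$ and the block penalty $B(|z_i|-1)(|z_i|-2)+\rho(|z_i|-1)/2$. For large $B$, local minima have $|z_i|\in\{1,2\}$. A two-hot block lies $\rho/2$ above the average of its one-hot neighbors, so it is never minimal. Setting another bit at a codeword changes the value by $(\Delta_i^b+\rho)/2$, so any $0<\rho<\Gamma(\mathcal E)$ works. The costs established below are therefore costs of remaining quadratic.

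## 4 LANDSCAPE EQUIVALENCE

Let $n\ge2$ and absorb the unary costs into pairwise ones. Then $\mathcal E(s)=\frac12v_s^\top Jv_s$ for a symmetric matrix $J$ with zero diagonal blocks. Give variable $i$ three registers $x_i,q_i,u_i\in\{0,1\}^k$ and a move bit $y_{iab}$ for each ordered pair $a\ne b$. Define
$$p_i=x_i+\sum_{a\ne b}y_{iab}(e_b-e_a),\qquad G=\tfrac12p^\top Jp-(p-q)^\top Ju.\tag{2}$$
The codeword $c(s)$ has $x=v_s$ and all other bits zero. The first term of $G$ is an ordinary substitution. The second vanishes at every codeword.

**Theorem 4.1 (Landscape equivalence).** *For every $\rho>0$, there is a quadratic penalty $\pi$ such that $F=G+\pi$ is an encoding with $k^2+2k$ bits per variable and*
$$\operatorname{loc}(F)=\{c(s):\Delta_i^b(s)\ge-\rho\ \text{ for all } i,b\}.$$
*It is landscape equivalent if and only if $\rho<\Gamma(\mathcal E)$, in which case every local minimum is strict. Its coefficients are bounded by $\operatorname{poly}(n,k)\,(\|J\|_{\max}+\rho)$.*

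For integer energies, one may take $\rho=1/2$. To see how a move is carried out, set $y_{iab}$ at a codeword with $s_i=a$. This changes $G$ by exactly $\Delta_i^b(s)$. The penalty then copies $p$ into $q$, and $q$ into $u$. Once $u$ is full, the second term of (2) cancels the field on variable $i$, so $x_i$ can be rewritten and $y_{iab}$ cleared. Finally the copies are erased. Every flip after the first leaves $G$ unchanged and lowers the penalty.

**Necessary number of bits.** One might hope to test each target state with one bit, regardless of the current state. The next theorem rules this out.

**Theorem 4.2 (Quadratic cost in the number of states).** *For all $k\ge3$ and $n\ge2$, there is an integer pairwise energy on $[k]^n$ for which every landscape-equivalent QUBO encoding has at least*
$$\binom k2\bigl(n-4k(\lceil\log_2n\rceil+1)-1\bigr)$$
*bits.*

As $n\to\infty$, the optimal number of bits per variable thus lies between $\binom k2$ and $k^2+2k$. Both theorems are proved in Appendix A.

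## 5 SUBSTITUTION ENCODINGS

The second term of (2) cannot be replaced by a better penalty unless the number of bits grows with the weights. The following bound needs much less than landscape equivalence. It permits many codewords per state and assumes no decoding rule.

**Theorem 5.1 (Cost of substitution).** *Let $k\ge3$ and $W\ge8$. Suppose a substitution has the property that, for every $\mathcal E\in\mathcal P(W)$, each local minimum of $F_{\mathcal E}$ has the value of some one-flip local minimum of $\mathcal E$. Then $d\ge c_0kW^2$ for an absolute constant $c_0>0$. If the property is required only for integer energies, then $d\ge c_0W^2$.*

The obstruction comes from the triangles of the simplex. Each bit moves $p$ by a fixed vector. A descent from state $a$ to state $b$ must stay near the edge joining them, so a bit with a large displacement can serve only one edge. Around a closed tour of a triangle, such a bit is set and cleared equally often and contributes no net motion. The motion must come from bits shared between edges, whose squared displacements sum to $O(W^{-2})$ per transition. Appendix B makes this precise. For $k=2$ there is no triangle, and one bit suffices.

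**Theorem 5.2 (Matching construction).** *For all $k\ge2$ and $W\ge1$, there is a substitution with $O(kW^2+k^2\log 2W)$ bits per variable that is a landscape-equivalent QUBO encoding of every $\mathcal E\in\mathcal P(W)$. Its penalty is a sum of identical block terms depending only on $k$ and $W$, and every local minimum is strict.*

The proof is in Appendix C. Together the two theorems determine the order of the optimum.

**Corollary 5.3.** *For $W\ge8$ and $3\le k\le W^2/\log W$, the smallest substitution that is landscape equivalent on $\mathcal P(W)$ has $\Theta(kW^2)$ bits per variable. For fixed $k\ge3$ and integer energies with one-flip changes at most $2^b$, the optimum is $\Theta(4^b)$.*

## 6 CONCLUSION

A QUBO can preserve the local minima of a multi-state problem exactly. Doing so raises the cost from $k-1$ to $\Theta(k^2)$ bits per variable. Within the substitution form, the cost grows quadratically with the weight range, already for three states.

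The constructions settle sizes and are not tuned for hardware. The penalty in Theorem 4.1 couples all blocks, and the constants in Theorem 5.2 are large. We leave open the factor of two between Theorems 4.1 and 4.2, and the dependence of the substitution cost on $k$ outside the cases in Corollary 5.3.

# Appendix

Appendix A proves the results for general QUBO encodings. Appendices B and C prove the lower and upper bounds for substitutions.

## A LANDSCAPE PROOFS

### A.1 ORDERED PENALTIES

Both constructions use the familiar device of penalties on separated scales. Write $\operatorname{osc}f=\max f-\min f$.

**Lemma A.1.** *Let $V_1,\dots,V_m$ be integer-valued functions of bits, and call a string feasible if they all vanish there. Suppose that wherever $V_1,\dots,V_{\ell-1}$ vanish, either $V_\ell=0$, or $V_\ell>0$ and some flip lowers $V_\ell$ while keeping the earlier functions zero. Given $F_0$, choose $B_m,\dots,B_1$ in turn with*
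$$B_\ell>\operatorname{osc}\Bigl(F_0+\sum_{j>\ell}B_jV_j\Bigr).$$
*Then every local minimum of $F_0+\sum_\ell B_\ell V_\ell$ is feasible, and every infeasible string has a larger value than every feasible one.*

*Proof.* At an infeasible string, let $V_\ell$ be the first nonzero function. Making the assumed flip, or passing to any feasible string, lowers $B_\ell V_\ell$ by at least $B_\ell$. The earlier terms remain zero, and the remaining terms change by less than $B_\ell$. □

### A.2 THE ENCODING WITH $k^2+2k$ BITS

*Proof of **Theorem 4.1**.* Put
$$Y_i=\sum_{a\ne b}y_{iab},\quad Y=\sum_iY_i,\quad Z_i=1-|x_i|,\quad Z=\sum_iZ_i,\quad w=|q|+|u|.$$
We use eight quadratic penalties. Each row of the table assumes that the earlier penalties vanish, and gives the flip required by Lemma A.1.

| $\ell$ | $V_\ell$ | Flip when $V_\ell>0$ |
|---|---|---|
| 1 | $Y(Y-1)$ | Clear a move bit. |
| 2 | $\sum_i\lvert x_i\rvert(\lvert x_i\rvert-1)+\sum y_{iab}(\lvert x_i\rvert-x_{ia})$ | Clear an offending bit of $x$. |
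| 3 | $Z(Z-1)$ | Set a bit of an empty $x_i$, choosing $x_{ia}$ if $y_{iab}=1$. |
| 4 | $\sum_i\lvert q_i\rvert(\lvert q_i\rvert-1)+\sum y_{iab}(\lvert q_i\rvert-q_{ib})$ | Clear an offending bit of $q$. |
| 5 | $\sum_i(\lvert x_i\rvert\lvert q_i\rvert-p_i^\top q_i+Y_iZ_i)$ | See below. |
| 6 | $Z(n-\lvert q\rvert)$ | Set a bit of an empty $q_i$, making $q_i=p_i$ if $Z_i=0$. |
| 7 | $\lvert u\rvert-u^\top q+\lvert u\rvert(n-\lvert q\rvert)$ | Clear an offending bit of $u$. |
| 8 | $Z(n-\lvert u\rvert)$ | Set a bit of $u$ that is missing from $u$ but present in $q$. |

The $i$th summand of $V_5$ has three cases.

- If $Z_i=0$, then $p_i$ is a standard basis vector. The summand is zero when $q_i\in\{0,p_i\}$. Otherwise it is one, and we clear $q_i$.
- If $Z_i=1$ and $Y_i=0$, the summand is zero.
- If $Z_i=1$ and $y_{iab}=1$, then $q_i\in\{0,e_b\}$ and the summand is $1-q_{ib}$. If it is one, we set $q_{ib}$.

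Thus Lemma A.1 applies. We use it with
$$F_0=G+\frac{\rho R}{4n+3},\qquad R=w+Y(4n+3-2w)+\sum_iZ_i(1-2Y_i).$$
Codewords are feasible and have $R=0$, so $F(c(s))=\mathcal E(s)$. There are only eight levels, each of polynomial oscillation, which gives the coefficient bound.

Three kinds of flip leave $G$ unchanged:

1. a flip in $q$ when $u=0$;
2. a flip in $u$ when $p=q$;
3. a flip in $x_i$ or $y_i$ when $p_j=u_j$ for all $j\ne i$.

For the third, $G$ is affine in $p_i$ with gradient $\sum_{j\ne i}J_{ij}(p_j-u_j)$. We claim that every feasible string other than a codeword admits one of these flips that preserves feasibility and lowers $R$ by one.

*Case $Z_i=1$ for some $i$.* Feasibility gives $u=q$, $w=2n$, and $p_j=q_j$ for all $j\ne i$. If $Y_i=1$, clear the move bit, which changes $R$ by $-3+2=-1$. If $Y_i=0$, set $x_i=q_i$.

*Case $Z=0$ and $y_{iab}=1$.* Here $p$ is an embedded assignment and $u\le q\le p$ coordinatewise. If $q\ne p$, then $u=0$, and we set a missing bit of $q$. If $q=p\ne u$, we set a missing bit of $u$. If $u=q=p$, we clear $x_{ia}$.

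*Case $Z=Y=0$ and $w>0$.* If $u\ne0$, then $q=p$, and we clear a bit of $u$. Otherwise we clear a bit of $q$.

The remaining feasible strings have $Z=Y=w=0$ and are the codewords. This proves the claim, so every local minimum is a codeword.

The codeword $c(s)$ has only two kinds of feasible neighbor. Setting $q_{is_i}$ raises $F$ by $\rho/(4n+3)$. Setting $y_{is_ib}$ changes $F$ by $\Delta_i^b(s)+\rho$. Infeasible neighbors have larger values by Lemma A.1. This gives the formula for $\operatorname{loc}(F)$, and the assertions about equivalence and strictness follow from the definition of $\Gamma$. □

### A.3 THE LOWER BOUND IN THE NUMBER OF STATES

The proof is a hiding-set argument in the style of Kaibel & Weltge (2015).

*Proof of **Theorem 4.2**.* Let $m=\lceil\log_2n\rceil+1$, and let $n_0$ be the largest even integer not exceeding $n-4km$. We may assume $n_0>0$. Choose distinct $\sigma_1,\dots,\sigma_{n_0}\in\{\pm1\}^m$ with first coordinate $1$. The matrices
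$$D_{iab}=(e_a-e_b)\sigma_i^\top,\qquad i\le n_0,\quad a\ne b,$$
are distinct and have squared Frobenius norm $2m$. The inner product of two different ones is therefore at most $2m-1$.

Match the first $n_0$ variables in pairs, and charge $4m-1$ when a pair disagrees. Use $2km$ further variables as the entries of two matrices $T,T'\in\{-1,0,1\}^{k\times m}$, through a fixed surjection from $[k]$. Pair each of these control variables with its own copy, and charge $2n$ when they disagree. Finally, add the pairwise cost
$$\sum_{i\le n_0}\langle e_{s_i}\sigma_i^\top,\,T+T'\rangle.$$
A leftover variable, if present, has no cost.

Suppose all pairs agree. No control variable or copy then has an improving flip. Moving variable $i\le n_0$ from $a$ to $b$ changes the energy by
$$4m-1-\langle D_{iab},T+T'\rangle.\tag{3}$$
For $\mu=(i,a,b)$, choose $s^\mu$ with all pairs agreeing, the first $n_0$ variables equal to $a$, and $T=T'=D_\mu$. By (3), it is not a local minimum. For $\mu\ne\nu$, exchange the variables of $T'$ and their copies between $s^\mu$ and $s^\nu$. The resulting assignments $s',s''$ have $T+T'=D_\mu+D_\nu$, so both are local minima by (3). Since the code acts on each variable separately,
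$$c(s')+c(s'')=c(s^\mu)+c(s^\nu).\tag{4}$$

In a landscape-equivalent QUBO, each $c(s^\mu)$ has an improving bit $j$. Associate with $\mu$ the pair $(j,c(s^\mu)_j)$. Suppose $\mu\ne\nu$ receive the same pair. By (4), bit $j$ has the same value in all four codewords. On that half of the cube, the change caused by flipping $j$ is an affine function. It is negative at $c(s^\mu)$ and $c(s^\nu)$ and nonnegative at $c(s')$ and $c(s'')$, contradicting (4). Hence twice the number of bits is at least $n_0k(k-1)$. □

## B THE COST OF SUBSTITUTION

We use only the energies $\mathcal E(s)=h_{s_1}$ with $h\in(\delta\mathbb Z)^k$, where $\delta=1/k$ in the general case and $\delta=1$ in the integer case. Let $z$ denote all $nd$ bits, and write
$$F_h(z)=h^\top p(z)+\pi(z),\qquad p(z)=p(0)+\sum_{j=1}^d z_jv_j.$$
For such energies in $\mathcal P(W)$, the hypothesis says that every local minimum of $F_h$ has value $\min_ah_a$. In particular, $F_h\ge\min_ah_a$ everywhere.

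Applying the hypothesis to $h-h_1\mathbf 1$ shows that it still holds when $p$ is replaced by $p+(1-\mathbf 1^\top p)e_1$. We may thus assume $\mathbf 1^\top p=1$ and $\mathbf 1^\top v_j=0$.

Say that $z$ *represents* $b$ if $p(z)=e_b$ and $\pi(z)=0$. Suppose $h_b=0$ and all other entries lie in $[2,W-1]$. Then every local minimum $z$ of $F_h$ represents $b$. Indeed, $F_h(z)=0$, while $F_{h\pm e_c}(z)\ge0$ forces $p_c(z)=0$ for each $c\ne b$.

### B.1 ONE TRANSITION

Measure displacement away from the edge $\{a,b\}$ by
$$\beta_{ab}(v)=\Bigl(\sum_{c\ne a,b}v_c,\ (v_c)_{c\ne a,b}\Bigr)\in\mathbb R^{k-1}.$$
Norms in this appendix are Euclidean. Put
$$R=\lfloor W/8\rfloor,\qquad K=R^2/8,\qquad \eta=\frac{16}K+\frac{4dk\delta^2}{K^2}.$$

The next proof lets the field react to the bits, through a discrete Moreau envelope. Its conclusion resembles the dissipation bounds of finite-time thermodynamics (Salamon & Berry, 1983).

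**Lemma B.1.** *If $z$ represents $a$ and $b\ne a$, then some $z^*$ represents $b$ and satisfies*
$$\sum_{j\le d:\ z_j\ne z_j^*}\|\beta_{ab}(v_j)\|^2\le\eta.$$

*Proof.* Let $t=(t_0,(t_c)_{c\ne a,b})$ have coordinates in $\delta\mathbb Z\cap[-R,R]$. Define $h(t)$ by $h_b=0$, $h_a=2$, and $h_c=4R+t_0+t_c$ otherwise. Every entry except $h_b$ lies in $[2,W-1]$. For a string $\zeta$, set
$$\Psi(\zeta,t)=F_{h(t)}(\zeta)+\frac{\|t\|^2}K,\qquad\Phi(\zeta)=\min_t\Psi(\zeta,t).$$
Then $\Phi\ge0$ everywhere and $\Phi(z)\le\Psi(z,0)=2$.

Write $\beta(\zeta)=\beta_{ab}(p(\zeta))$. Up to a term independent of $t$, we have $\Psi(\zeta,t)=\|t+K\beta(\zeta)/2\|^2/K$. If $\Phi(\zeta)\le2$, a minimizing $t$ has $\|t\|^2\le2K=R^2/4$. It is therefore interior to the grid, so each coordinate of $t+K\beta(\zeta)/2$ has magnitude at most $\delta/2$. Consequently,
$$\|t+K\beta(\zeta)/2\|^2\le k\delta^2/4.\tag{5}$$

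Starting at $\zeta=z$, repeat the following step. Choose a minimizing $t$, and move to a neighbor $\zeta'$ with smaller $F_{h(t)}$ if one exists. Each move strictly lowers $\Phi$. The process thus stops at a local minimum $z^*$ of some $F_{h(t)}$, which represents $b$.

Consider a move that flips bit $j\le d$, and let $t'$ be a minimizer for $\zeta'$. Using (5) at both strings and $\|x+y\|^2\ge\frac12\|y\|^2-\|x\|^2$, we obtain
$$\Phi(\zeta)-\Phi(\zeta')\ge\Psi(\zeta',t)-\Psi(\zeta',t')\ge\frac K8\|\beta_{ab}(v_j)\|^2-\frac{k\delta^2}{2K}.$$
Select one such move for every $j\le d$ with $z_j\ne z_j^*$. All decreases of $\Phi$ are positive and their total is at most $2$. Summing over the selected moves proves the lemma. □

### B.2 CLOSED TOURS

**Lemma B.2.** *If $\mathbf 1^\top v=0$, then $\|v\|^2\le4\|\beta_{ab}(v)\|^2$ for all unordered pairs $\{a,b\}$ except at most one.*

*Proof.* Exclude a pair indexing two largest entries in absolute value. Any other pair can be named so that $|v_b|\le|v_c|$ for some $c\notin\{a,b\}$. Let $A=\sum_{c\ne a,b}v_c^2$ and $S=\sum_{c\ne a,b}v_c$. Then $v_b^2\le A$ and $v_a^2=(v_b+S)^2\le2A+2S^2$. Thus $\|v\|^2\le4A+2S^2$. □

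*Proof of **Theorem 5.1**.* Take three disjoint sets of $m=\lfloor k/3\rfloor\ge k/5$ states, ordered cyclically. Draw every arc from each set to the next. This digraph is Eulerian, and each unordered pair carries at most one arc.

Start from a string representing one of these states and traverse an Euler circuit repeatedly, applying Lemma B.1 on each arc. Eventually two traversals begin at the same string. Between them lies a closed sequence $z^0,\dots,z^T=z^0$. Let $b_t$ be the state represented by $z^t$. Each of the $3m$ states occurs $T/(3m)$ times among $b_1,\dots,b_T$.

Put $\theta_{tj}=z^t_j-z^{t-1}_j$. Transition $t$ raises coordinate $b_t$ of $p$ by one, so
$$T=\sum_{j=1}^d\sum_{t=1}^T\theta_{tj}\,v_{j,b_t}.\tag{6}$$

Fix $j$. Call a transition exceptional if it uses the pair excluded for $v_j$ in Lemma B.2. Let $f_j$ count the nonexceptional transitions with $\theta_{tj}\ne0$. The two lemmas give
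$$\sum_jf_j\|v_j\|^2\le4\eta T.\tag{7}$$
By Cauchy–Schwarz, the nonexceptional transitions contribute at most $\sqrt{f_jT/(3m)}\,\|v_j\|$ to the inner sum in (6).

The exceptional transitions all have the same target. Since $\sum_t\theta_{tj}=0$, their values $\theta_{tj}$ have a sum of magnitude at most $f_j$. There are also at most $T/(3m)$ of them. They therefore contribute at most $\sqrt{f_jT/(3m)}\,\|v_j\|$ as well. With (7), this yields
$$T\le2\sqrt{\frac T{3m}}\sum_j\sqrt{f_j}\,\|v_j\|\le4T\sqrt{\frac{d\eta}{3m}}.$$
Hence
$$\frac{16d}K+4k\Bigl(\frac{d\delta}K\Bigr)^2=d\eta\ge\frac{3k}{80}.$$
One of the two terms is at least $3k/160$, so $d=\Omega(K\min\{k,1/\delta\})$. Since $K=\Omega(W^2)$, the two choices of $\delta$ give the two bounds. □

## C CONSTRUCTING AN OPTIMAL SUBSTITUTION

The construction moves probability mass between states in steps of order $W^{-2}$. These steps alone could stall between two states of nearly equal cost. A short register for each ordered pair removes such stalls and starts each move. An exponential cost clears that register before the move ends.

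### C.1 REGISTERS AND PENALTY

Fix
$$\varepsilon=\tfrac1{128},\quad f=\tfrac{\varepsilon}{100},\quad\theta=\tfrac{\varepsilon^2}2,\quad K=10^7W^2,\quad M=K/f,\quad r=10+\lceil\ln W\rceil.$$
A block contains the following registers.

- A mass $x_a\in\{0,1/M,\dots,1\}$ for each state, equal to the fraction of ones in $M$ bits.
- A counter $y_{ab}\in\{0,\dots,r\}$ for each ordered pair $a\ne b$, equal to the number of ones in $r$ bits. It is *active* if positive.
- A bit $w_a$ for each state. The state is *open* if $w_a=1$ and *closed* otherwise.

This gives $k(M+1)+k(k-1)r$ bits, as required. The codeword for $a$ has $x=w=e_a$ and $y=0$. With $\sigma=\sum_ax_a-1$ and $\nu=\sum_aw_a$, define
$$p=x-\sigma e_1+\frac\varepsilon r\sum_{a\ne b}y_{ab}(e_b-e_a).$$
Its coordinates sum to one. For $1\le\ell\le r$, put
$$\omega_\ell(x)=\exp(\ell+2r-16rx),\qquad T_\ell(x)=(1-\varepsilon)(2x-1)-\frac\varepsilon8\Bigl(1+\frac\ell r\Bigr)+\omega_\ell(x).$$
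The choice of $r$ gives
$$\omega_\ell(x)\le e^{-r}<\frac{\varepsilon}{8r}\quad(x\ge\tfrac14),\qquad\omega_\ell(x)>3W\quad(x\le\tfrac1{16}).\tag{8}$$
The main penalty is
$$\begin{aligned}\pi_0={}&K\sigma^2-7W\sigma+\tfrac12\sum_ax_a(1-x_a)+13W\sum_ax_a(1-w_a)+\theta(\nu-1)\\&+\frac\varepsilon r\sum_{a\ne b}\ \sum_{\ell=1}^{y_{ab}}\bigl[T_\ell(x_a)+\varepsilon(1-w_b)\bigr].\end{aligned}$$

Call a register *sorted* if its ones precede its zeros. As in the domain-wall encoding, every function of a sorted register is affine in its bits, and every function of two sorted registers is quadratic. We therefore take $\pi_0$ to be a quadratic polynomial with the displayed values on sorted strings.

Two further quadratic penalties are imposed through Lemma A.1. Let $V_1$ count the pairs of positions within a register at which a zero precedes a one. Let
$$V_2=(\nu-1)(\nu-2)+\sum_{(a,b)\ne(a',b')}y_{ab}y_{a'b'}+\sum_{a\ne b}\sum_{c\ne a,b}y_{ab}w_c.$$
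Setting the first zero of an unsorted register lowers $V_1$. If one of the last two sums in $V_2$ is positive, lower a counter occurring in it. Otherwise, if $\nu\ge3$, close a state. If $\nu=0$, open a state, choosing $a$ when $y_{ab}$ is active. Each of these flips lowers $V_2$ and keeps the registers sorted.

To choose the weights, we need to bound the fields.

**Lemma C.1.** *Let $\mathcal E\in\mathcal P(W)$ and $C>1$. If every $p_j$ sums to one and has $\|p_j\|_1\le C$, then every field $h$ satisfies $|h_a-h_b|\le CW$.*

*Proof.* Write $p_j=\frac{C+1}2p_j^+-\frac{C-1}2p_j^-$ with probability vectors $p_j^\pm$. Because $\mathcal E$ is pairwise, $h_a-h_b$ is jointly affine in the other blocks. It is bounded in magnitude by $W$ at the vertices of the product of simplices, and hence at $p^+$ and $p^-$. □

On all bit strings, $\|p\|_1$ is bounded in terms of $k$. Lemma A.1, applied to one block with the others fixed, therefore gives weights $B_1,B_2$ depending only on $k$ and $W$. Our block penalty is $\pi_0+B_1V_1+B_2V_2$, which vanishes at codewords.

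### C.2 LOCAL MINIMA

*Proof of **Theorem 5.2**.* Consider a local minimum. Every block is feasible. Thus it has one or two open states and at most one active counter, whose pair contains all open states.

Fix a block with field $h$. Since $p$ sums to one, we may shift $h$ so that $h_1=0$. Let $L\ge1$ bound all differences $|h_a-h_b|$.

*Counter conditions.* Suppose $y=y_{ab}>0$. Write $\tau=2x_a-1$ and $\omega=\omega_y(x_a)$. Lowering the counter does not improve the value, so
$$h_a-h_b\ge T_y(x_a)\ge(1-\varepsilon)\tau-\varepsilon/4+\omega.\tag{9}$$
In particular, $\omega\le L+1$. If $y<r$, raising the counter does not improve the value either. Adding the two conditions gives $T_{y+1}(x_a)\ge T_y(x_a)$, so by (8),
$$0<y<r\quad\Longrightarrow\quad x_a<1/4.\tag{10}$$

*Mass conditions.* Let $D_c^+$ and $D_c^-$ be the forward and backward difference quotients of the objective in $x_c$, with step $1/M$. Local minimality gives $D_c^+\ge0$ if $x_c<1$, and $D_c^-\le0$ if $x_c>0$. With $\mu=2K\sigma-7W$,
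$$D_c^\pm=\mu+h_c+\tfrac12-x_c+13W(1-w_c)\pm\frac{K-1/2}M+S_c^\pm.\tag{11}$$
Here $S_c^\pm$ comes from the last sum in $\pi_0$. It vanishes unless $c=a$ is the source of an active counter.

Since $16r\le M$, both difference quotients of $\omega_\ell$ at $x_a$ lie in $[-32r\omega_\ell(x_a),0]$. Also $\sum_{\ell\le y}\omega_\ell(x_a)\le2\omega$. Hence
$$2\varepsilon(1-\varepsilon)\frac yr-\frac\omega2\le S_a^\pm\le2\varepsilon.\tag{12}$$
Combining these estimates with $\omega\le L+1$ gives
$$\bigl|D_c^\pm-\mu-13W(1-w_c)\bigr|\le3L.\tag{13}$$

*Step 1: the total mass is close to one.* If $\sigma>0$, apply (13) to a state with positive mass. If $\sigma<0$, apply it to an open state. In both cases $2K|\sigma|\le7W+3L$.

Let $\xi$ be the largest $|\sigma|$ over all blocks. Every block has $\|p\|_1\le1+2\xi+2\varepsilon$, so Lemma C.1 permits $L=(1+2\xi+2\varepsilon)W$. It follows that $2K\xi\le11W+6W\xi$, and therefore $\xi\le11W/K$. Thus
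$$\xi<f,\qquad13W\xi<\theta,$$
and we may take $L=2W$. By (8) and $\omega\le L+1$, the source of an active counter has mass greater than $1/16$.

*Step 2: closed states have no mass.* Suppose a closed state has positive mass. Then (13) gives $\mu\le-7W$, so $\sigma\le0$. An open state $c$ then has $x_c<1$ and $D_c^+\le\mu+6W<0$, a contradiction.

*Step 3: two states cannot be open.* Suppose $a$ and $b$ are open. Then $x_a+x_b=1+\sigma$ and $x_a-x_b=\tau-\sigma$, where $\tau=2x_a-1$.

First suppose a counter is active, and name the states so that it is $y=y_{ab}$. Since $x_a>1/16$, we have $x_b<1$. Equations (9), (11), and (12) give
$$0\le D_b^+-D_a^-\le\varepsilon\tau+\frac\varepsilon4+3f-2\varepsilon(1-\varepsilon)\frac yr.$$
If $y=r$, the right side is negative because $\tau\le1$. If $y<r$, it is negative because (10) gives $\tau<-1/2$.

Now suppose no counter is active, and name the states so that $x_a\ge x_b$. Then $\tau\ge-f$. Closing $b$ changes the value by $13Wx_b-\theta$, so $x_b\ge\theta/(13W)>\xi$. Hence $x_b>0$ and $x_a<1$. Raising $y_{ab}$ does not improve the value, so (8) gives
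$$h_a-h_b\le T_1(x_a)\le(1-\varepsilon)\tau-\varepsilon/8.$$
It follows that
$$0\le D_a^+-D_b^-\le-\varepsilon\tau-\varepsilon/8+3f<0,$$
again a contradiction.

*Step 4: every block is a codeword.* Only one state $a$ is open. If $x_a<1$, then $\mu<-7W$ and $D_a^+<0$. Hence $x=e_a$. An active counter would have the form $y_{ab}$ and would equal $r$ by (10). Opening $b$ would then change the value by $\theta-\varepsilon^2<0$. Therefore $y=0$.

*Step 5: the correct codewords are minimal.* Consider any codeword $c(s)$ and a block with $s_i=a$. Now $h_b-h_a=\Delta_i^b(s)$, $\mu=-7W$, and (13) holds with $L=W$. Lowering $x_a$ or raising another mass strictly increases the value. Opening another state costs $\theta$. Raising $y_{ba}$ increases the value because $T_1(0)>W$.

The only other feasible flips raise some $y_{ab}$. They change the value by
$$\frac\varepsilon r\bigl(\Delta_i^b(s)+\rho\bigr),\qquad\rho=T_1(1)+\varepsilon\in(0,1).$$
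Infeasible neighbors have larger values by Lemma A.1. If $s\in\operatorname{loc}(\mathcal E)$, then $c(s)$ is therefore a strict local minimum. Otherwise some $\Delta_i^b(s)\le-\Gamma(\mathcal E)\le-1$, and $c(s)$ has an improving flip. □
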